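# Elastic-Net Sparse PCA Converges from Nearly Orthogonal Starts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SPCA algorithm of Zou, Hastie & Tibshirani (2006) alternates between a Procrustes rotation and an elastic-net regression. Zhang, Yang & Xue (2022) bounded its error in the sparse spiked covariance model. They require a start that is independent of the data, has no false positives, and lies within $O(s^{-1/2})$ of the truth, where $s$ is the sparsity. We remove these three requirements. SPCA and its thresholding limit converge from any sparse start whose overlap with the principal subspace exceeds a constant multiple of the final error, up to a correction for weak spikes of growing rank. Such a start may be asymptotically orthogonal to the truth. We also sharpen the error bound, and give examples in which neither the overlap threshold nor the error can be improved by more than a constant. With diagonal thresholding, the admissible sparsity rises from $(n/\log p)^{1/4}$ to $(n/\log p)^{1/2}$, without sample splitting.

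**Keywords:** basin of attraction, elastic net, principal subspace, spiked covariance model.

## 1 Introduction

Ordinary principal components are inconsistent when the dimension $p$ is comparable to the sample size $n$, and sparsity is the usual remedy (Johnstone & Lu 2009). We work in the spiked covariance model

$$X=Z\Sigma^{1/2},\qquad \Sigma=I+VDV^T,\qquad D=\operatorname{diag}(\beta_1^2,\dots,\beta_r^2).$$

Here $Z\in\mathbb R^{n\times p}$ has independent $N(0,1)$ entries and $\beta_1\ge\dots\ge\beta_r>0$. The matrix $V\in\mathbb R^{p\times r}$ has orthonormal columns, and its nonzero rows lie in a set $S$ of size $s$. We write $a_j=1+\beta_j^2$.

For $B\in\mathbb R^{p\times r}$ of rank $r$, let $\Pi_B$ project onto its column space $\mathrm{Sp}(B)$. Its *loss* and *overlap* are

$$L(B)=\|\Pi_B-\Pi_V\|_F,\qquad \rho(B)=\min_{x\in\mathrm{Sp}(B),\,\|x\|=1}\|V^Tx\|.$$

The overlap is the cosine of the largest principal angle. We review earlier methods with attention to the starts they need.

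**Lasso-based methods.** Zou et al. (2006) introduced SPCA and its limit for an infinite ridge parameter. The closest work to ours is Zhang, Yang & Xue (2022), abbreviated ZYX, who call this limit ITPS. Their Theorem 3 bounds the limiting loss of both algorithms, with leading term of order

$$\frac{\sqrt{a_1}}{\beta_r^2}\sqrt{\frac{sr}{n}}\,\frac{\lambda_1}{\sqrt{na_1+p}},\tag{1}$$

where $\lambda_1$ is the lasso parameter. It assumes that $B^{(0)}$ is independent of $X$, vanishes outside $S$, and has $L(B^{(0)})\lesssim s^{-1/2}$.

**Subset selection.** Johnstone & Lu (2009) run PCA on the coordinates of large sample variance. Cai, Ma & Wu (2013) refine a start of constant overlap and attain the minimax rate.

**Iterative thresholding.** Ma (2013) and Wang, Lu & Liu (2014) analyze thresholded orthogonal iterations started near the truth. Small overlaps have been treated for a single component, using other algorithms. Yuan & Zhang (2013) allow overlap $\rho$ by keeping about $s/\rho^2$ coordinates. Kumar et al. (2026) allow overlap $s^{-1/2}$ for general covariances, keeping about $s^2$ coordinates and using fresh samples at each step. Cai, Xian & Ying (2025) and Xu, Wang & Eldar (2025) start from one coordinate and use the centered matrix $X^TX/n-I$. Centering erases the wrong part of the start in one step. SPCA does not center, so that part survives for many iterations, all on the same data.

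*Fundamental limits.* For spikes of a common order $\beta$ and $r\le s/2$, the minimax rate, when small, is

$$\frac{\sqrt{1+\beta^2}}{\beta^2}\sqrt{\frac{s\{r+\log(ep/s)\}}{n}}\tag{2}$$

(Cai, Ma & Wu 2013; see also Vu & Lei 2013). Ben Arous, Wein & Zadik (2020) showed that local Markov chains can be trapped at small overlap.

*Motivation and contributions.* The theorem of ZYX applies once an accurate estimate is already available. We determine how much information SPCA needs at the start.

Firstly, Theorem 1 gives convergence from vanishing overlap, uniformly over starts and tuning parameters. For spikes of constant order, any rank, and the smallest permitted $\lambda_1$, the comparison is as follows.

| | ZYX | This paper |
|---|---|---|
| Accuracy of the start | $L\lesssim s^{-1/2}$ | $\rho\gtrsim\sqrt{sr\log(ep/s)/n}$ |
| Support of the start | inside $S$ | any $s$ rows |
| Dependence of the start on $X$ | none | arbitrary |
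| Limiting loss | $\sqrt{sr\log p/n}$, needs $p\ge n\sqrt r\log p$ | $\sqrt{sr\log(ep/s)/n}$, any $p$ |
| Sparsity with diagonal thresholding | $s\lesssim(n/\log p)^{1/4}$ | $s\lesssim(n/\log p)^{1/2}$ |

Secondly, Theorem 2 gives matching lower bounds for the overlap and the loss.

Thirdly, Theorem 3 verifies the condition on the start for diagonal thresholding and for ordinary PCA, the start proposed by Zou et al.

Lastly, the proof uses a different invariant. ZYX exclude false positives at every step. We allow them, and compare their size with the current overlap in a norm that thresholding and column mixing both respect. No result of ZYX is used.

Section 2 describes the algorithms, Section 3 states and discusses the results, Section 4 contains the proofs, and Section 5 concludes.

## 2 SPCA Algorithms and Convergence Guarantees

The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_{2,1}$ sums the Euclidean norms of the rows. We write $\sigma_r$ for the $r$th singular value, and $W_T$ for $W$ with its rows outside $T$ set to zero.

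### 2.1 The original algorithm and its limiting case

Let $G=X^TX$. SPCA iterates

$$A^{(k+1)}=GB^{(k)}(B^{(k)T}G^2B^{(k)})^{-1/2},$$

$$B^{(k+1)}=\operatorname*{argmin}_B\ \|X(B-A^{(k+1)})\|_F^2+\lambda_0\|B\|_F^2+\lambda_1\|B\|_1 .$$

ITPS, denoted by $\lambda_0=\infty$, obtains $B^{(k+1)}$ by soft thresholding the entries of $GA^{(k+1)}$ at $\lambda_1/2$.

To treat both at once, put

$$\nu=\frac n{n+\lambda_0},\quad N=(1-\nu)I+\frac\nu nG,\quad M=\frac{G^2}{n(n+p)},\quad \ell=\frac{\lambda_1}{2\sqrt{n(n+p)}},$$

and write $\bar B=B(B^TMB)^{-1/2}$. Multiply the SPCA iterates by $(n+\lambda_0)/\sqrt{n(n+p)}$ and the ITPS iterates by $1/\sqrt{n(n+p)}$. This changes no column space, and both updates become

$$B^+=\operatorname*{argmin}_{B'}\ \tfrac12\langle B',NB'\rangle-\langle M\bar B,B'\rangle+\ell\|B'\|_1 .\tag{3}$$

Equivalently, $NB^+=M\bar B-\ell\,\Xi$ with $\Xi\in\partial\|B^+\|_1$. We use this scaling from now on.

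### 2.2 Algorithmic convergence guarantee

**Proposition 1.** *Let $0<\lambda_0\le\infty$. If $\inf_k\sigma_r(B^{(k)T}MB^{(k)})>0$, then $B^{(k)}$ converges to a fixed point of (3) of rank $r$.*

ZYX also state convergence theorems. We give a separate proof by the standard Kurdyka–Łojasiewicz method, which Solari (2026) applies to a related iteration.

## 3 Statistical Properties

### 3.1 Main results

Define

$$\varepsilon=\frac{\sqrt{a_r}}{\beta_r^2}\sqrt{\frac{sr}{n}}\,\frac{\lambda_1}{\sqrt{na_r+p}},\qquad \varepsilon_*=\varepsilon\bigl(1+\min\{\beta_r^{-1},\sqrt r\,\varepsilon\}\bigr).$$

Since $a/(na+p)$ increases in $a$, the quantity $\varepsilon$ is at most (1). For $\varepsilon\le1$, we have $\varepsilon_*\asymp\varepsilon$ whenever $r$ is bounded or $\beta_r$ is bounded away from zero.

Below, $K$ is a sufficiently large absolute constant, and $C,c>0$ are absolute constants.

**(A0)** [Sample size] $n\ge Ks\log(ep/s)$.

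**(A1)** [Regularization] $\lambda_1\ge K\sqrt{(na_1+p)\log(ep/s)}$ and $n\sqrt{a_1a_r}\le\lambda_0\le\infty$.

**(A2)** [Initialization] $B^{(0)}$ has rank $r$, at most $s$ nonzero rows, and $\rho(B^{(0)})\ge K\varepsilon_*$.

**Theorem 1** (Convergence from a nearly orthogonal start). *Assume (A0). There is an event $\mathcal E$ of probability at least $1-7(ep/s)^{-s}$ on which the following holds simultaneously for all $\lambda_0,\lambda_1,B^{(0)}$ satisfying (A1) and (A2). All iterates are well defined, and*

$$L(B^{(k)})\le C\varepsilon+\frac{C\sqrt r}{\rho(B^{(0)})}\exp\Bigl(-\frac{\beta_r^2k}{8a_r}\Bigr),\qquad k\ge1.\tag{4}$$

*They converge to a fixed point $\hat B$ of rank $r$ with $L(\hat B)\le C\varepsilon$.*

With the smallest permitted $\lambda_1$, this reads

$$L(\hat B)\lesssim\frac{\sqrt{a_r}}{\beta_r^2}\sqrt{\frac{sr\log(ep/s)}n}\,\sqrt{\frac{na_1+p}{na_r+p}}.\tag{5}$$

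The next theorem shows that $\varepsilon$ is the right order in both of its roles.

**Theorem 2** (Sharpness). *Assume (A0) and (A1).*

*(a) Let all $\beta_j=1$, $2r\le s$, $\lambda_1\ge K\sqrt{(n+p)(r+\log p)}$ and $K\varepsilon\le1$. There are $V$ and a deterministic $B^{(0)}$ supported on $S$, with $\rho(B^{(0)})\ge\varepsilon/80$, such that with probability at least $1-C/p$ we have $L(B^{(k)})\ge\sqrt2$ for all $k\ge1$.*

*(b) Let $\beta_1=\dots=\beta_r$ and $4r\le s$. There is a $V$ such that, on $\mathcal E$, every start satisfying (A2) leads to $L(\hat B)\ge c\varepsilon$.*

We now turn to computable starts. Diagonal thresholding selects $\hat S=\{i:G_{ii}>n+4\sqrt{n\log p}\}$ and returns the top $r$ eigenvectors of $G_{\hat S\hat S}$, padded with zeros. Let $\mathcal H=\{i:\Sigma_{ii}\ge1+8\sqrt{\log p/n}\}$.

**Theorem 3** (Initialization without sample splitting). *Assume (A0), and fix $\lambda_0,\lambda_1$ satisfying (A1).*

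*(a) If $\sigma_r(V_{\mathcal H})^2\ge2K\varepsilon_*$, then diagonal thresholding satisfies (A2) with probability at least $1-C/p$. The hypothesis holds for every $V$ when $4K\varepsilon_*\le1$ and $s\le\beta_r^2\sqrt{n/\log p}\,/16$.*

*(b) Suppose that $p/n$ and all $\beta_j$ lie in $[1/b,b]$, and let $B^{(0)}=\hat V$ consist of the top $r$ eigenvectors of $G$. There is a constant $K_b$, depending only on $b$, with the following property. If $\lambda_1\ge K_b\sqrt{n\log p}$, then outside an event of probability $C/p$, the inequality $\rho(\hat V)\ge K_b\varepsilon$ implies that $B^{(1)}$ satisfies (A2).*

In both cases Theorem 1 applies to the same data.

### 3.2 Discussion of the main results

**Choice of parameters and starts.** The event $\mathcal E$ does not involve $\lambda_0$, $\lambda_1$ or $B^{(0)}$, so all three may be chosen from the data.

For $r=1$, a coordinate vector $e_i$ is a valid start as soon as $|V_{i1}|\ge2K\varepsilon$. For a constant spike and the best $i$, this asks for $n\gtrsim s\log(ep/s)/\|V\|_\infty^2$. Unmodified SPCA thus reaches the threshold that Cai, Xian & Ying (2025) obtain with a purpose-built method.

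If $p/n\to y>0$ and the spikes are fixed and distinct with $\beta_r^2>\sqrt y$, then $\rho(\hat V)$ has a positive limit (Paul 2007; Benaych-Georges & Nadakuditi 2011). By Theorem 3(b), SPCA started at the inconsistent PCA estimate is then consistent for every $s=o(n/\log p)$.

**Comparison with ZYX.** Their lower bound on $\lambda_1$ contains $\log p$ and an additional term of order at least $n\sqrt{r/p}\,\log^{3/2}p$. Condition (A1) replaces the logarithm by $\log(ep/s)$ and drops that term.

For spikes of constant order, their hypotheses imply ours up to constants. Their statement also covers three extreme cases that ours does not:

- very large spikes with $n<Ks\log(ep/s)$;
- $a_1/a_r>16s^2$ with $\lambda_0<n\sqrt{a_1a_r}$;
- $\beta_r\lesssim\varepsilon$ together with $r\gtrsim\varepsilon^{-4}$.

**Comparison with the minimax rate.** For bounded rank and comparable spikes, (5) matches (2). For equal spikes and growing rank, Theorem 2(b) shows that these limits lose a factor of order $\sqrt{\min\{r,\log(ep/s)\}}$ in the worst case, even with the best tuning in (A1). The estimator of Cai, Ma & Wu (2013) is then more accurate. Lounici et al. (2011) found the analogous gap for the lasso under group sparsity.

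## 4 Proofs of Theorems and Lemmas

We first fix a small absolute constant $\zeta$ and then take $K$ large. The constants $C,c$ and those implicit in $O(\cdot)$ depend on neither.

### 4.1 Proof of Proposition 1

We use Theorem 2.9 of Attouch, Bolte & Svaiter (2013) in the following form. Let $\Phi$ be continuous and semialgebraic. A bounded sequence $x_k$ converges if, for some $c_1,c_2>0$ and all $k$,

$$\Phi(x_k)-\Phi(x_{k+1})\ge c_1\|x_{k+1}-x_k\|^2,\qquad \operatorname{dist}(0,\partial\Phi(x_{k+1}))\le c_2\|x_{k+1}-x_k\|.$$

Take $\Phi(B)=\frac12\langle B,NB\rangle+\ell\|B\|_1-\Psi(B)$ with $\Psi(B)=\operatorname{tr}\{(B^TMB)^{1/2}\}$. The function $\Psi$ is convex, and it is smooth with gradient $M\bar B$ where $B^TMB\succ0$. Hence (3) minimizes a strongly convex majorant of $\Phi$, which gives the first inequality. Since $\Phi$ is coercive, the iterates are bounded.

They therefore stay in a compact subset of $\{B^TMB\succ0\}$, on which $\nabla\Psi$ is Lipschitz. The inclusion $\nabla\Psi(B^{(k)})-\nabla\Psi(B^{(k+1)})\in\partial\Phi(B^{(k+1)})$ gives the second inequality. The update is continuous at the limit, which is therefore a fixed point. ∎

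### 4.2 Proof of Theorem 1

The proof rests on four lemmas, which are proved in Sections 4.5–4.8. Put

$$\Delta_1=\frac{Z^TZ}n-I,\quad \Delta_2=\frac{(Z^TZ)^2}{n(n+p)}-I,\quad \omega=\frac n{n+p},\quad \Gamma=I+\omega D=\operatorname{diag}(\gamma_j).$$

Then

$$\begin{aligned}N&=I+\nu VDV^T+\nu\Sigma^{1/2}\Delta_1\Sigma^{1/2},\\ M&=\Sigma^{1/2}\bigl[I+\Delta_2+\omega(I+\Delta_1)VDV^T(I+\Delta_1)\bigr]\Sigma^{1/2}.\end{aligned}\tag{6}$$

Let $\alpha=C_0\sqrt{\log(ep/s)/n}$ for a large absolute constant $C_0$, and let $\delta=\alpha\sqrt s$.

**Lemma 1** (Probabilistic estimates). *The following hold for both $\Delta\in\{\Delta_1,\Delta_2\}$.*

*(a) For a fixed orthogonal projector $\Pi$ of rank $d$ and $1\le t\le14n$, we have $\|\Pi\Delta\Pi\|\le C\sqrt{t/n}$ with probability at least $1-4\cdot9^de^{-t}$.*

*(b) Under (A0) there is an event $\mathcal E$, of probability at least $1-7(ep/s)^{-s}$, on which for every $|T|\le2s$ and every $x$ we can write $\Delta x=f+h$ with*

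$$f_T=0,\qquad\|f\|_\infty\le\alpha(\|x\|+w(x)),\qquad\|h\|\le\delta\|x\|+w(x),$$

*where $w(x)=\alpha\|x_{T^c}\|_1$.*

The rest of the argument is deterministic on $\mathcal E$. Let $T$ be the union of $S$ and the row support of $B^{(0)}$. Functions of $\Sigma$ commute with restriction to $T$, and $\Sigma$ is the identity on $T^c$. Lemma 1 gives

$$\|V^T\Delta x\|\le\|(\Delta x)_T\|\le\delta\|x\|+w(x).\tag{7}$$

We measure the signal and noise parts of a vector by

$$P=\Gamma^{1/2}V^T(I+\Delta_1)\Sigma^{1/2},\qquad Q=I-VV^T.$$

Keeping $\Delta_1$ inside $P$ is what allows arbitrarily large spikes. Write $\|x\|_M^2=x^TMx$ and $\|x\|_\circ^2=\|Px\|^2+\|Qx\|^2$.

**Lemma 2** (Comparison of norms). *For every $x$,*

$$\|\Sigma^{1/2}x\|\le2(\|x\|_\circ+w(x)),\qquad \bigl|\|x\|_M-\|x\|_\circ\bigr|\le C(\delta\|x\|_\circ+w(x)).$$

Write $\rho=\rho(B^{(0)})$ and set

$$g=\frac{\beta_r^2}{a_r},\qquad m=\sqrt{a_r\gamma_r},\qquad \Lambda=\gamma_r\Bigl(1+\frac{\beta_r^2}2\Bigr),\qquad \eta=\ell\sqrt{sr}=\frac{gm\varepsilon}2.$$

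These are the relative eigengap, the signal size, the gain per step, and the thresholding bias. From the definitions and $\nu\le1/(1+\sqrt{a_1a_r})$,

$$1\le\sqrt{\gamma_r}\le m,\quad \frac{m^2}2\le\Lambda\le m^2,\quad \frac1\Lambda\le1-\frac g2,\quad \nu m\le1,\quad\nu\Lambda\le\gamma_r,\tag{8}$$

$$\frac{a_j}{1+\nu\beta_j^2}\ge1+\frac{\beta_r^2}2,\qquad \frac{\sqrt{a_j}}{1+\nu\beta_j^2}\ge\frac{\sqrt{a_r}}2,\qquad\frac{\nu a_j}{1+\nu\beta_j^2}\le1.\tag{9}$$

For large $K$, conditions (A0) and (A1) give

$$\delta\le\zeta,\qquad\alpha\sqrt{\gamma_1}\le\zeta\ell,\qquad\delta\sqrt r\le\zeta\eta/\sqrt{\gamma_r}\le\zeta g\sqrt{a_r}\,\varepsilon.\tag{10}$$

Let $\theta_0=\frac14\min\{1,\sqrt{a_r}\,\rho\}\ge\rho/4$ and $u=\varepsilon/(m\theta_0)$. By (A2), $\varepsilon_*\le\zeta\rho$. So for all $\theta\ge\theta_0$,

$$\varepsilon\le4\zeta\theta,\quad u\le4\zeta,\quad \eta\le\min\{m,g\Lambda\theta u\},\quad \eta u\le\frac{2g\varepsilon^2}\rho\le g,\quad\delta\le8\zeta g\theta.\tag{11}$$

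The last inequality follows from the third bound in (10) if $\sqrt{a_r}\rho\le2$, and from the first otherwise.

False positives are measured by the seminorm

$$[W]=\max\bigl\{\|W_{T^c}\|_F,\ \|W_{T^c}\|_{2,1}/\sqrt{sr}\bigr\}.$$

It satisfies $[WR]\le[W]\,\|R\|$. For a unit vector $q$, it also satisfies

$$\|(Wq)_{T^c}\|_1\le\sqrt{sr}\,[W],\qquad \sqrt{\gamma_1}\,w(Wq)\le\zeta\eta\,[W].\tag{12}$$

Call $B$ **$\theta$-admissible** if $B^TMB\succ0$, $\sigma_r(P\bar B)\ge\theta$ and $[\bar B]\le\theta u$.

Put $H=\Sigma^{1/2}\bar B$, $F=V^T(I+\Delta_1)H$ and $Y=H+\omega VDF$. By (6), the optimality condition for (3) is

$$\begin{gathered}(I+\nu VDV^T)B^+=\Sigma^{1/2}(Y+E)-\ell\,\Xi,\\ E=\Delta_2H+\Delta_1(\omega VDF-\nu\Sigma^{1/2}B^+).\end{gathered}\tag{13}$$

**Lemma 3** (Noise in one update). *Let $B$ be $\theta$-admissible with $\theta_0\le\theta\le1$. Then $E=E'+E''$ with $E'_T=0$, $\|E'\|_\infty\le\ell/2$ and $\|E''\|_F\le C\zeta\eta$. Moreover,*

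$$[B^+]\le[\bar B]+C\zeta\eta,\qquad\|QB^+\|_F\le\|Q\bar B\|_F+3\eta,\tag{14}$$

$$\|(QB^+-Q\bar B+\ell Q\Xi)_T\|_F\le C\zeta\eta.\tag{15}$$

**Lemma 4** (Growth of the overlap). *In the setting of Lemma 3, let $\varphi=1-g/4$. Then $B^+$ is $\theta^+$-admissible for some $\theta^+\in(0,1]$ with*

$$(\theta^+)^{-2}-2\le\varphi^2(\theta^{-2}-2),\qquad \frac{\|Q\bar B^+\|_F}{\theta^+}\le\varphi\,\frac{\|Q\bar B\|_F+3\eta}{\theta}.\tag{16}$$

*Also $\sigma_r(V^TB^+)\ge m\theta/4$, and $R=(B^{+T}MB^+)^{-1/2}$ has $\|R\|\le2$. If all spikes are equal, then $\|B^+\|\le Cm$ and $\|I-R\|\le Cg$.*

*Proof of Theorem 1.* For $x\in\mathrm{Sp}(B^{(0)})$ we have $w(x)=0$. By (7) and (11),

$$\|Px\|\ge\bigl((1-\delta)\sqrt{a_r}\,\rho-\delta\bigr)\|x\|\ge3\theta_0\|x\|.$$

As $\theta_0\le1/4$, it follows that $\|Px\|\ge2\theta_0\|x\|_\circ$. By Lemma 2, $B^{(0)}$ is $\theta_0$-admissible.

By Lemma 4 and induction, $B^{(k)}$ is $\theta_k$-admissible with $\theta_k^{-2}-2\le\varphi^{2k}(\theta_0^{-2}-2)$. In particular $\theta_k\ge\theta_0$, so the induction continues, and $\theta_k^{-1}\le2+\varphi^k/\theta_0$.

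Let $U_k=\|Q\bar B^{(k)}\|_F/\theta_k$. Then $U_0\le2\sqrt r/\theta_0$, and iterating (16) gives

$$U_k\le\varphi^k\,\frac{2\sqrt r+3\eta k}{\theta_0}+\frac{24\eta}g.\tag{17}$$

Since $L(B)=\sqrt2\|Q\Pi_B\|_F$, (14) and Lemma 4 yield

$$L(B^{(k+1)})\le\frac{\sqrt2\,\|QB^{(k+1)}\|_F}{\sigma_r(V^TB^{(k+1)})}\le\frac Cm\Bigl(U_k+\frac\eta{\theta_k}\Bigr)\le C\varepsilon+\frac{C\varphi^k(\sqrt r+gk)}\rho.$$

This implies (4), because $\varphi^k\le e^{-gk/4}$. Finally, $B^{(k)T}MB^{(k)}\succeq I/4$ for $k\ge1$, so Proposition 1 applies. ∎

### 4.3 Proof of Theorem 2

**(a)** Let $T_0=\{1,\dots,r\}$. Let $v_1$ be the unit vector with equal positive entries on $\{r+1,\dots,s\}$, and let $V=[v_1,e_2,\dots,e_r]$. Put $\mathcal W=\operatorname{span}(e_1,\dots,e_r,v_1)$ and $\alpha'=\sqrt{(r+\log p)/n}$. The hypotheses give

$$\varepsilon/3\le\eta\le1/K,\qquad \alpha'\le2\ell/K,\qquad \ell r\le\eta.$$

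Apply Lemma 1(a) to the $p$ spaces $\mathcal W+\mathbb Re_i$. With probability at least $1-C/p$,

$$\|\Delta x\|_\infty+\|\Pi_{\mathcal W}\Delta x\|\le C\alpha'\|x\|\qquad(x\in\mathcal W)\tag{18}$$

for $\Delta=\Delta_1,\Delta_2$. The matrices $VV^T$ and $\Sigma^{1/2}$ commute with $\Pi_{\mathcal W}$ and have bounded absolute row sums. By (6), inequality (18) therefore also holds for $G/n-\Sigma$ and for $M-M_0$, where $M_0=I+(1+2\omega)VV^T$.

We claim that if $B$ has rank $r$, columns in $\mathcal W$, and $\|v_1^T\bar B\|_\infty\le\ell\sqrt s/12$, then $B^+$ has rank $r$ and is supported on $T_0$. We use a primal–dual witness (Wainwright 2009).

By (18), the singular values of $\bar B$ lie in $[1/3,2]$. Let $\tilde B$ solve (3) among matrices supported on $T_0$. Its columns have norm at most $C$, since $N\succeq I/2$. Outside $T_0$, the matrix $\Sigma\tilde B$ vanishes and the entries of $M_0\bar B$ are at most $\ell/2$ in absolute value. Thus

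$$\|(M\bar B-N\tilde B)_{T_0^c}\|_\infty\le\ell/2+C\alpha'\le\ell,$$

and $B^+=\tilde B$. Next, $\sigma_r((M_0\bar B)_{T_0})\ge1/3-\eta$, and $(NB^+)_{T_0}$ differs from this matrix by at most $C\alpha'+\ell r$ in spectral norm. So $B^+$ has rank $r$, proving the claim.

Take $B^{(0)}=B'O$, where $B'=[e_1+tv_1,e_2,\dots,e_r]$, $t=\eta/24$, and $O$ is orthogonal with first row $r^{-1/2}(1,\dots,1)$. Its overlap is $t/\sqrt{1+t^2}\ge\varepsilon/80$.

The matrix $B'^TM_0B'$ is diagonal with entries at least 1. The inverse square root is Lipschitz in spectral norm on $\{A\succeq I/2\}$. Hence $R'=(B'^TMB')^{-1/2}$ is within $C\alpha'$ of a diagonal contraction. Since $\bar B^{(0)}=B'R'O$,

$$\|v_1^T\bar B^{(0)}\|_\infty\le t(r^{-1/2}+C\alpha')\le\ell\sqrt s/12.$$

By the claim and induction, all later iterates are supported on $T_0$. They are orthogonal to $v_1$, so their loss is at least $\sqrt2$.

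**(b)** Let $d=\lfloor s/2\rfloor\ge2r$. By Kashin (1977), there is $V_0\in\mathbb R^{d\times r}$ with orthonormal columns and $\|V_0q\|_1\ge c\sqrt d\,\|q\|$ for all $q$. Stack $V=5^{-1/2}(2V_0;V_0;0)$.

The limit $\hat B$ is $\theta$-admissible for some $\theta\in[1/2,1]$, so Lemmas 3 and 4 apply with $B=B^+=\hat B$. With (17), they give $\|Q\hat B\|_F\le C\zeta m$ and $\sigma_r(V^T\hat B)\ge m/8$.

Write a column of $\hat B$ as $Vq+z$ with $V^Tz=0$, and let $\xi$ be the corresponding column of $\Xi$. Put $y=V_0q/\sqrt5$, and mark the first two blocks by superscripts. Then

$$\langle\xi^{(1)},y\rangle\le\|y\|_1,\qquad\langle\xi^{(2)},y\rangle\ge\|y\|_1-2\|z^{(2)}\|_1,$$

the latter because $\langle\xi^{(2)},y+z^{(2)}\rangle=\|y+z^{(2)}\|_1$. The vector $(-y;2y;0)$ is supported on $T$, is orthogonal to $V$, and has norm $\|q\|$. Pairing it with $\xi$, and using $\|z\|\le C\zeta\|q\|$, we obtain

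$$\|(Q\xi)_T\|\ge\frac{\|y\|_1-4\sqrt d\,\|z\|}{\|q\|}\ge c\sqrt s.$$

Now (15) gives $\|Q\hat B(I-R)\|_F\ge c\eta-C\zeta\eta\ge c\eta/2$. Since $\|I-R\|\le Cg$ and $\|\hat B\|\le Cm$,

$$L(\hat B)\ge\frac{\|Q\hat B\|_F}{\|\hat B\|}\ge\frac{c\eta}{gm}\ge c\varepsilon.\qquad∎$$

### 4.4 Proof of Theorem 3

We work on $\mathcal E$, whose complement has probability at most $7/p$, and use (7) with $T=S$.

**(a)** The chi-square bound (19) below shows that, with probability at least $1-2/p$, we have $|G_{ii}/(n\Sigma_{ii})-1|\le3\sqrt{\log p/n}$ for all $i$. Then $\mathcal H\subseteq\hat S\subseteq S$.

Put $\mu=\beta_r^2\sigma_r(V_{\mathcal H})^2$. By (10) and the hypothesis, $\delta\le\zeta\mu/\sqrt{a_r}$. Let $\Theta$ be the diagonal matrix of the top $r$ eigenvalues of $G_{\hat S\hat S}/n$. On vectors supported on $S$ we have $G/n\succeq(1-\delta)\Sigma$. Therefore

$$\Theta\succeq(1-\delta)(1+\mu)I\succeq(1+\mu/2)I,\qquad\|\Sigma^{1/2}B^{(0)}\Theta^{-1/2}\|\le2.$$

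Let $\Pi$ project onto the vectors supported on $\hat S$ and orthogonal to $V$. The eigenvector equation gives $\Pi B^{(0)}(\Theta-I)=\Pi\Delta_1\Sigma^{1/2}B^{(0)}$. Since $\sqrt t/(t-1)$ decreases for $t>1$,

$$\|\Pi B^{(0)}\|\le4\delta\sqrt{a_r}/\mu\le4\zeta.$$

For a unit $x\in\mathrm{Sp}(B^{(0)})$, the vector $x-\Pi x$ lies in $\mathrm{Sp}(V_{\hat S})$ and has norm at least $1/2$. Hence $\|V^Tx\|\ge\sigma_r(V_{\mathcal H})/2\ge K\varepsilon_*$.

The last assertion follows from

$$1-\sigma_r(V_{\mathcal H})^2\le\|V_{S\setminus\mathcal H}\|_F^2\le8s\beta_r^{-2}\sqrt{\log p/n}.$$

**(b)** Constants $c_b,C_b$ depend only on $b$. We may assume $K_b\varepsilon\le1$, which forces $s\le p/2$ for large $K_b$. With probability at least $1-e^{-p/2}$ we have $\|Z\|\le\sqrt n+2\sqrt p$. On this event and $\mathcal E$, the matrix $J=M\bar B^{(0)}$ equals $\hat V$ times a diagonal matrix with entries in $[c_b,C_b]$.

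Let $\tilde B$ solve (3) among matrices supported on $S$. The columns of $QJ$ and of $(J-N\tilde B)_{S^c}$ have norm at most $C_b$.

Give the columns of $\hat V$ independent random signs, which affects no column space. The law of $X$ is invariant under right multiplication by orthogonal matrices fixing $V$, and those acting only on $S^c$ leave $\tilde B$ unchanged. So the columns just mentioned have uniform directions in $\mathrm{Sp}(V)^\perp$ and in $\mathbb R^{S^c}$, respectively.

A fixed unit linear functional of a uniform unit vector in dimension $d$ exceeds $t$ in absolute value with probability at most $2e^{-dt^2/2}$. With probability at least $1-C/p$, all entries of both matrices are therefore bounded by $C_b\sqrt{\log p/p}\le\ell$. Hence $B^{(1)}=\tilde B$, and

$$(I+\nu VDV^T)B^{(1)}=VV^TJ+\bigl(QJ-\ell\,\Xi-\nu\Sigma^{1/2}\Delta_1\Sigma^{1/2}B^{(1)}\bigr)_S.$$

The last term has Frobenius norm at most $2\eta+C_b\delta\sqrt r\le C_b\varepsilon$. Thus $\|QB^{(1)}\|\le C_b\varepsilon$ and $\sigma_r(V^TB^{(1)})\ge c_b\rho(\hat V)-C_b\varepsilon$. For large $K_b$, this gives $\rho(B^{(1)})\ge1/2\ge K\varepsilon_*$. ∎

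### 4.5 Proof of Lemma 1

**(a)** For a fixed unit $x$, rotational invariance gives $\|Zx\|^2=\xi_1$ and $\|Z^TZx\|^2=\xi_1(\xi_1+\xi_2)$, with independent $\xi_1\sim\chi^2_n$ and $\xi_2\sim\chi^2_{p-1}$. By Lemma 1 of Laurent & Massart (2000),

$$\Pr\bigl(|\chi_k^2-k|>2\sqrt{kt}+2t\bigr)\le2e^{-t}.\tag{19}$$

Apply this to $\xi_1$ and $\xi_1+\xi_2$. Both $|x^T\Delta_ix|$ are then at most $C\sqrt{t/n}$, except with probability $4e^{-t}$. A $1/4$-net of size $9^d$ completes the proof.

**(b)** Put $\alpha_0=\alpha/C_0$ and $\bar k=\lfloor\alpha_0^{-2}\rfloor\ge s$. For each $s\le k\le\bar k$, apply (a) with $t=14k\log(ep/s)$ to all coordinate subspaces of dimension $\min\{4k,p\}$. There are at most $(ep/s)^{4k}$ of them, and $9^{4k}\le(ep/s)^{9k}$. The total failure probability is at most $\sum_{k\ge s}4(ep/s)^{-k}\le7(ep/s)^{-s}$. On the complementary event $\mathcal E$, every principal submatrix of $\Delta$ of size at most $4k$ has norm at most $C\alpha_0\sqrt k$.

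Given a unit $x$, let $d=\|x_{T^c}\|_1$ and $k=\min\{\bar k,s+\lfloor d^2\rfloor\}$. Then

$$\sqrt k\le\sqrt s+d,\qquad d/\sqrt k\le1+2\alpha_0d.$$

As in Candès, Romberg & Tao (2006), split $x$ into $x_T$ and successive blocks of $k$ entries of $x_{T^c}$ in decreasing magnitude. The norms of these pieces sum to at most $2+d/\sqrt k$.

Let $h$ be the restriction of $\Delta x$ to $T$ and to its $k$ largest entries outside $T$, and let $f=\Delta x-h$. Then $\|h\|\le C\alpha_0(2\sqrt k+d)$ and $\|f\|_\infty\le\|h\|/\sqrt k$. The stated bounds follow. ∎

### 4.6 Proof of Lemma 2

Let $y=\Sigma^{1/2}x$, so that $w(y)=w(x)=:w$ and $Qy=Qx$. Put $z=V^T(I+\Delta_1)y$ and

$$t_1=\bigl(\|z\|^2+\|Qy\|^2\bigr)^{1/2},\qquad t_2=\bigl(y^T(I+\Delta_2)y\bigr)^{1/2}.$$

By (7), $\bigl|t_1-\|y\|\bigr|\le\delta\|y\|+w$. Since $t_1\le\|x\|_\circ$, the first claim follows.

Lemma 1 gives $\bigl|t_2^2-\|y\|^2\bigr|\le\delta\|y\|^2+2w\|y\|+w^2$. Considering $w\le\|y\|$ and $w>\|y\|$ separately, we get $\bigl|t_2-\|y\|\bigr|\le\delta\|y\|+3w$.

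By (6), $\|x\|_\circ^2$ and $\|x\|_M^2$ arise by adding the same number $\omega z^TDz\ge0$ to $t_1^2$ and $t_2^2$. So $\|x\|_\circ$ and $\|x\|_M$ differ by at most $|t_1-t_2|$. ∎

### 4.7 Proof of Lemma 3

For unit $q$, (11) and (12) give $w(\bar Bq)\le\zeta g\theta$. Since $\|\bar Bq\|_M=1$ and $P\bar B=\Gamma^{1/2}F$, Lemma 2 yields

$$\|\bar Bq\|_\circ^2=1+O(\zeta g),\quad\|H\|\le3,\quad\|\omega DF\|\le2\sqrt{\gamma_1},\quad\|Y\|\le5\sqrt{\gamma_1}.\tag{20}$$

Let $d_j=\sqrt s+\|(\bar Be_j)_{T^c}\|_1$. Then $\alpha d_j\le2\zeta$, and Minkowski's inequality gives

$$\Bigl(\sum_jd_j^2\Bigr)^{1/2}\le\sqrt{sr}+\|\bar B_{T^c}\|_{2,1}\le2\sqrt{sr}.\tag{21}$$

Because $E$ depends on $B^+$, we use a fixed-point argument in each column $j$. Let

$$\mathcal K=\{z:\|z\|\le7\sqrt{\gamma_1},\ \|z_{T^c}\|_1\le2d_j\}.$$

For $z\in\mathcal K$, Lemma 1 and (10) give $\Delta_2He_j+\Delta_1(\omega VDFe_j-z)=f+h$, where

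$$f_T=0,\qquad\|f\|_\infty\le C\alpha\sqrt{\gamma_1}\le\ell/2,\qquad\|h\|\le C\alpha\sqrt{\gamma_1}\,d_j\le C\zeta\min\{\sqrt{\gamma_1},\ell d_j\}.$$

Let $b=b(z)$ solve

$$(I+\nu VDV^T)b=\Sigma^{1/2}(Ye_j+f+h)-\ell\xi,\qquad\xi\in\partial\|b\|_1.$$

It minimizes a strongly convex function whose linear term is affine in $z$, so it is unique and continuous in $z$.

Outside $T$, this equation is soft thresholding. Since $(t-\ell/2)_+\le\min\{t,t^2/\ell\}$ for $t\ge0$,

$$|b_i|\le|\bar B_{ij}|+\min\{|h_i|,h_i^2/\ell\},\qquad i\notin T.\tag{22}$$

As $\nu\ell d_j\le2\nu\eta\le2$, we obtain $\nu\|b_{T^c}\|_1\le d_j+C\zeta^2\nu\ell d_j^2\le2d_j$.

On $T$ we have

$$\nu\Sigma^{1/2}b_T=\Omega(Ye_j+h)_T-\ell\,\Omega\Sigma^{-1/2}\xi_T,\qquad \Omega=\nu\Sigma(I+\nu VDV^T)^{-1}.$$

By (9) and $\nu\le1/a_r$, we have $\|\Omega\|\le1$ and $\|\Omega\Sigma^{-1/2}\|\le a_r^{-1/2}$. Combining this with (22) and $Y_{T^c}=\bar B_{T^c}$,

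$$\|\nu\Sigma^{1/2}b\|\le\|Ye_j\|+\|h\|+\sqrt2\,\eta/\sqrt{a_r}\le7\sqrt{\gamma_1}.$$

So $z\mapsto\nu\Sigma^{1/2}b(z)$ maps the compact convex set $\mathcal K$ into itself, and has a fixed point by Brouwer's theorem. There, $b(z)$ satisfies column $j$ of (13), so it equals $B^+e_j$.

Collect the vectors $f$ and $h$ into $E'$ and $E''$. By (21), $\|E''\|_F\le C\zeta\eta$. By (22), passing from $\bar B_{T^c}$ to $B^+_{T^c}$ increases the Frobenius norm by at most $C\zeta\eta$. It increases the $(2,1)$ norm by at most $\|E''\|_F^2/\ell\le C\zeta\eta\sqrt{sr}$. This proves the first part of (14).

Applying $Q$ to (13) and restricting to $T$ proves (15). Since $\ell\|\Xi_T\|_F\le\sqrt2\eta$, it follows that

$$\|(QB^+-Q\bar B)_T\|_F\le2\eta.\tag{23}$$

Together with the Frobenius bound on $T^c$, this gives the second part of (14). ∎

### 4.8 Proof of Lemma 4

Put $\psi=(1-\theta^2+\Lambda^2\theta^2)^{1/2}\ge\max\{1,\Lambda\theta\}$. Fix a unit $q$, and write

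$$x=\|P\bar Bq\|\ge\theta,\qquad x^+=\|PB^+q\|,\qquad y^+=\|QB^+q\|,\qquad w^+=w(B^+q).$$

From (11), (12), (14) and (23),

$$[B^+]\le\theta u(1+C\zeta g\Lambda)\le2\Lambda\theta u,\qquad\sqrt{\gamma_r}\,w^+\le2\zeta g\Lambda\theta,\qquad y^+\le Cm.\tag{24}$$

**The signal part grows.** Let $W=(I+D)^{-1/2}(I+\nu D)V^TB^+$. Applying $V^T$ to (13) gives

$$W-\Gamma F=V^T(\Delta_2-\Delta_1)H+\omega V^T\Delta_1VDF-\nu V^T\Delta_1\Sigma^{1/2}B^+-\ell(I+D)^{-1/2}V^T\Xi.$$

By (8), (9) and (24), $\nu\|\Sigma^{1/2}B^+q\|\le\|Wq\|+C$. Using (7) and (11), the four terms applied to $q$ have norms at most

$$C\zeta g\theta,\qquad\delta\|\Gamma Fq\|,\qquad\delta\|Wq\|+C\zeta g\theta\sqrt{\gamma_r},\qquad\eta/\sqrt{a_r}\le2\zeta g\theta\sqrt{\gamma_r}.$$

Since $\|\Gamma Fq\|\ge\sqrt{\gamma_r}\,x\ge\sqrt{\gamma_r}\,\theta$, we conclude that

$$\|Wq\|=(1+O(\zeta g))\,\|\Gamma Fq\|.\tag{25}$$

With (9), this proves $\sigma_r(V^TB^+)\ge m\theta/4$. It also gives

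$$t:=\|V^T\Sigma^{1/2}B^+q\|\ge(1+\beta_r^2/2)\|Wq\|\ge(1-C\zeta g)\Lambda x/\sqrt{\gamma_r}.$$

By (7), (11), (24) and $m\sqrt{\gamma_r}\le2\Lambda$,

$$\|V^T\Delta_1\Sigma^{1/2}B^+q\|\le\delta(t+Cm)+w^+\le C\zeta g\,t.\tag{26}$$

The definition of $P$ now yields

$$x^+\ge(1-C\zeta g)\Lambda x.\tag{27}$$

**The noise part changes little.** We show that

$$(y^+)^2=\|Q\bar Bq\|^2+O(\zeta g\psi^2)=1-x^2+O(\zeta g\psi^2).\tag{28}$$

The second equality follows from (20). For the first, (23) shows that the rows in $T$ contribute at most $8\eta+4\eta^2$ to the difference, and $\eta\le4\zeta g\psi$ by (11). For the rows outside $T$, we distinguish which term attains the minimum in $\varepsilon_*$.

- If it is $\beta_r^{-1}$, then $\varepsilon\le\zeta\rho\sqrt g$, so $u\le4\zeta\sqrt g$. Both $\|(B^+q)_{T^c}\|^2$ and $\|(\bar Bq)_{T^c}\|^2$ are at most $4\psi^2u^2\le C\zeta g\psi^2$.
- If it is $\sqrt r\,\varepsilon$, then $\sqrt r\,\varepsilon^2\le\zeta\rho$. Outside $T$ we have $B^+-\bar B=E''+(E'-\ell\,\Xi)$, and $\|(E'-\ell\,\Xi)q\|_\infty\le2\ell\sqrt r$. Pairing with $((B^++\bar B)q)_{T^c}$, and using (11) and (12), bounds the difference of squares by
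$$(C\zeta\eta+2\sqrt r\,\eta)\,[B^++\bar B]\le C\sqrt r\,\eta u\psi\le C\zeta g\psi^2.$$

**Normalization.** By (8), $(1-C\zeta g)\Lambda\ge1$. Since $x\ge\theta$, (27) and (28) give

$$\|B^+q\|_\circ^2\ge(1-C\zeta g)\psi^2,$$

$$\frac{\|B^+q\|_\circ^2}{(x^+)^2}\le1+\frac{1-\theta^2+C\zeta g\psi^2}{(1-C\zeta g)\Lambda^2\theta^2}\le(1+C\zeta g)\frac{\psi^2}{\Lambda^2\theta^2}.$$

As $w^+\le2\zeta g\psi$, Lemma 2 shows that $\|B^+q\|_M=(1+O(\zeta g))\|B^+q\|_\circ$. Put $\tau=1-C_1\zeta g$ for a large absolute constant $C_1$, and $\theta^+=\tau\Lambda\theta/\psi\le1$. For every unit $q$, we then have $\|B^+q\|_M\ge\tau\psi$ and $x^+\ge\theta^+\|B^+q\|_M$. Thus $R$ exists, and

$$\sigma_r(P\bar B^+)\ge\theta^+,\qquad\|R\|\le\frac1{\tau\psi}=\frac{\theta^+}{\tau^2\Lambda\theta}\le2.$$

For small $\zeta$, (8) gives $\tau^{-2}(\Lambda^{-1}+C\zeta g)\le\varphi$. Since $\bar B^+=B^+R$, (24) yields $[\bar B^+]\le\theta^+u$, and (14) yields the second part of (16). The first part follows from

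$$(\theta^+)^{-2}=\tau^{-2}\Bigl(1+\frac{\theta^{-2}-1}{\Lambda^2}\Bigr)\le2-\varphi^2+\varphi^2(\theta^{-2}-1).$$

**Equal spikes.** Here $\|\Gamma Fq\|=\sqrt{\gamma_r}\,x$. So (25) gives $\|V^TB^+\|\le Cm$, and (24) gives $\|B^+\|\le Cm$.

We know that $0\prec R\preceq\tau^{-1}I$, which proves $\|I-R\|\le Cg$ if $\beta_r\ge1$. If $\beta_r<1$, then $m^2\le1+6g$ and $\psi\le4$. By (25) and (26), $x^+\le(1+C\zeta g)m^2x$. Then (28) gives $\|B^+q\|_M\le1+Cg$, so $R\succeq(1-Cg)I$. ∎

## 5 Conclusion

SPCA and ITPS amplify a sparse start whose overlap is as small as their own final error, while reusing one sample at every step. For unit spikes, $r\le s/4$ and $r+\log p\lesssim\log(ep/s)$, with $\lambda_1$ of the smallest permitted order, the worst-case overlap threshold and the worst-case error both have exact order $\sqrt{sr\log(ep/s)/n}$ when this is small. We do not know whether $\varepsilon_*$ can be replaced by $\varepsilon$ when the spikes vanish and the rank grows at the same time.
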